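# Deterministic Identification for Molecular Communications with Few Receptors

Claude

*Autonomous unpublished manuscript*

**Abstract.** *An olfactory receiver faces many molecule types with few receptors. We determine how many mixtures such a receiver can identify. A transmitter releases $n$ molecule types over the discrete-time Poisson channel, with fixed power constraints and positive background noise. An optimally designed array of $m$ binary receptors responds to the molecule counts before the mixture of interest is specified. For $2\log n\le m\le n$, the logarithm of the largest deterministic identification codebook is $\frac n2\log m$, up to $\mathcal O(n)$ if the receptors saturate at a fixed count and up to $\mathcal O(n\log\log n)$ in general. Hence $n^\kappa$ receptors, $0<\kappa\le1$, give capacity exactly $\kappa/2$ in the scale $2^{(n\log n)R}$, and simple threshold receptors achieve it. For large $m\le\log n$, the codebook size is $2^{\Theta(2^m)}$. The gain comes from shot noise that the receptors share: with independent noise, the size is at most $(Cm)^{m/2}$. For uniformly random codebooks from which only a small fraction may be deleted, $\frac n2\log m$ is replaced by $\frac n4\log m$. In particular, the original lower bound $1/4$ for the Poisson channel is the exact threshold for such codebooks.*

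## I. Introduction

In many applications of molecular communications (MC), the receiver only has to decide whether one particular mixture, such as a pheromone or a biomarker, is present. Salariseddigh *et al.* [1] modeled this task as deterministic identification (DI) over the discrete-time Poisson channel (DTPC). They showed that $n$ molecule types support $2^{\Theta(n\log n)}$ identifiable mixtures, and suggested that this may help explain the discriminatory power of olfaction.

Their receiver has a separate receptor for every molecule type. A nose does not. Humans have about 400 receptor types for $10^4$ to $10^5$ odorous chemicals [2], and a typical receptor responds to many of them [3]. Non-orthogonal reception was left open in [1], and [4] asks how many receptors are needed and how many mixtures they can identify.

Since $m$ binary receptors have only $2^m$ activation patterns, one might expect $m$ to set the scale. We show that, for the best array, the number of molecule types sets the scale as soon as $m\ge2\log n$.

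### A. Related Work on Identification Capacity

Ahlswede and Dueck [5] proved that a randomized encoder can make the number of identifiable messages doubly exponential in the block length. For deterministic encoding over the DTPC, [1] placed the capacity between $1/4$ and $3/2$ in the scale $2^{(n\log n)R}$. The upper bound was lowered to $1/2$ in [6]. Layered spherical codes [7] then led to the capacity $1/2$ for Gaussian channels [8] (see also [10]) and for Bernoulli and Poisson channels [9]. In all these results the decoder sees the full channel output.

The closest work is [4], which treats a cross-reactive array whose receptor counts are independent Poisson variables given the input. Under structural conditions on the affinity matrix, it obtains non-matching bounds in the scale $2^{(r\log r)R}$, where the rank $r$ is at most the number of receptors. In the olfactory model of [2], by contrast, all receptors respond to one common vector of Poisson counts. We adopt this feature and allow any response mechanism. Binary receptor arrays have also been studied for information transmission [11] and for the reconstruction of sparse odors [12].

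Our converse is related to estimation under communication constraints, where $m$ bits are known to limit the accuracy of an estimator [13]–[15]. Those bounds do not by themselves limit the size of an arbitrary codebook.

### B. Contributions

- **The optimal array.** For $2\log n\le m\le n$, the largest codebook has size $m^{n/2}$, up to a factor $2^{\mathcal O(n)}$ under a fixed saturation level and $(\log n)^{\mathcal O(n)}$ in general. For large $m\le\log n$ its size is doubly exponential in $m$. Both laws are attained with a deterministic encoder and deterministic receptors.
- **A reduction to Shannon's problem.** Every DI code for an $m$-receptor array is a transmission code for the DTPC with the exposure multiplied by about $m$. This gives one converse for all arrays, including nonlinear, noisy and cooperative ones.
- **Simple receptors.** Receptors that fire whenever they encounter a captured molecule to which they are sensitive achieve the capacity $\kappa/2$ for $m=\lceil n^\kappa\rceil$.
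- **Undesigned mixtures.** For uniformly random codebooks the capacity is $\kappa/4$, even if the array is adapted to the codebook and a small fraction of the mixtures may be discarded.

These are limits within a model. We do not claim that a biological nose attains them.

### C. Organization

Section II describes the model. Section III states the results and treats designed codebooks. Section IV treats random codebooks, and Section V concludes. Three lemmas are proved in the appendices.

### D. Notations

Logarithms are to base 2, $[\![k]\!]=\{1,\dots,k\}$, and $\|\cdot\|$ is the Euclidean norm. We write $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The binary entropy function is $H_2$. Positive constants $c,C,C_1,\dots$ depend only on the channel parameters and the error levels, never on $n$, $m$ or the saturation level. The values of $c$ and $C$ may change from line to line.

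## II. System Model and Preliminaries

### A. System Model

The transmitter releases a mixture $\mathbf x=(x_1,\dots,x_n)$ subject to

$$0\le x_t\le P_{\max},\qquad \frac1n\sum_{t=1}^n x_t\le P_{\rm avg}.\tag{1}$$

The numbers of molecules that reach the receiver are independent, with

$$Y_t\sim\mathrm{Pois}(v_t),\qquad v_t=\rho x_t+\lambda .\tag{2}$$

The parameters $\rho,\lambda,P_{\max},P_{\rm avg}$ are fixed and positive. Put $\Lambda=\rho P_{\max}+\lambda$ and $A=\min(P_{\max},P_{\rm avg})$. Then $\lambda\le v_t\le\Lambda$, and every point of $[0,A]^n$ satisfies (1).

### B. Receptor Arrays

An *array with $m$ receptors* is a stochastic matrix $V(\mathbf z|\mathbf y)$ from $\mathbb N_0^n$ to $\{0,1\}^m$. The decoder sees only the pattern $\mathbf Z\sim V(\cdot|\mathbf Y)$. Its law under the input $\mathbf x$ is denoted by $Q_{\mathbf x}$.

The array *saturates at level* $h\in\{2,3,\dots,\infty\}$ if it depends on $\mathbf y$ only through the values $\min(y_t,h)$. The choice $h=\infty$ imposes no restriction. Throughout,

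$$h_n=\min\{h,\lceil\log n\rceil\}.$$

A *threshold array* is the following special case. Each molecule is captured independently with probability $q$. Each receptor is sensitive to a fixed set of types, and fires if at least one molecule of such a type is captured. This is the reception rule of [2], applied to the captured molecules, with a binary affinity matrix, a step activation and no baseline noise.

### C. DI Coding with a Receptor Array

Fix $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$.

**Definition 1.** A DI code of size $L$ for the array $V$ consists of codewords $\mathbf u_1,\dots,\mathbf u_L$ satisfying (1) and sets $\mathcal D_1,\dots,\mathcal D_L\subset\{0,1\}^m$ such that

$$Q_{\mathbf u_j}(\mathcal D_j)\ge1-\lambda_1,\qquad Q_{\mathbf u_i}(\mathcal D_j)\le\lambda_2\quad(i\ne j).$$

Let $L^*(n,m,h)$ be the largest such $L$ over all arrays with $m$ receptors that saturate at level $h$. For $0<\kappa\le1$, the capacity $\mathbb C_{DI}(\kappa)$ is the supremum of all $R$ such that $L^*(n,\lceil n^\kappa\rceil,h)\ge2^{(n\log n)R}$ for all $\lambda_1,\lambda_2$ and all sufficiently large $n$.

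The array may depend on the codebook, but not on the message $j$ that is tested. The sets $\mathcal D_j$ may overlap, so $L$ may exceed $2^m$.

**Definition 2.** A list of $L$ mixtures is *$\gamma$-identifiable* if, for some array with $m$ receptors saturating at level $h$, at least $(1-\gamma)L$ of the mixtures are the codewords of a DI code.

## III. DI Capacity with Few Receptors

### A. Main Results

**Theorem 1.** There are constants $c,C,m_0$ such that the following holds for all sufficiently large $n$ and every saturation level $h$.

(a) If $2\log n\le m\le n$, then

$$\frac n2\log m-Cn\ \le\ \log L^*(n,m,h)\ \le\ \frac n2\log m+n\log h_n+Cn.\tag{3}$$

(b) If $m_0\le m\le\log n$, then $c\,2^m\le\log L^*(n,m,h)\le C\,2^m$.

Both lower bounds are attained by deterministic arrays that saturate at level 2. In particular,

$$\mathbb C_{DI}(\kappa)=\frac\kappa2,\qquad 0<\kappa\le1,$$

and the strong converse holds.

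**Theorem 2.** There are constants $c,k_1$ such that, whenever $k_1\le k\le n$ and $1\le m\le k$, some threshold array with $m$ receptors supports a DI code of size at least $(cm/\log k)^{k/2}$.

With $k=n$, threshold arrays therefore achieve the capacity $\kappa/2$. For large $m$ and $n\ge 2^{cm/4}$, the choice $k=\lfloor2^{cm/4}\rfloor$ gives at least $2^k$ messages, which is doubly exponential in $m$.

**Theorem 3.** Let $\mathbf u_1,\dots,\mathbf u_L$ be independent and uniform on $[0,A]^n$. Fix $0<\gamma\le(1-\lambda_1-\lambda_2)/8$, and let $2\log n\le m\le n$. There is a constant $C$ such that, with probability tending to one as $n\to\infty$:

(a) if $\log L\le\frac n4\log m-Cn$, the list is $\gamma$-identifiable;

(b) if $\log L\ge\frac n4\log m+2n\log h_n+Cn$, the list is not $\gamma$-identifiable.

Thus the threshold rate for $m=\lceil n^\kappa\rceil$ is $\kappa/4$. For the DTPC of [1], whose decoder sees all of $\mathbf Y$, it is $1/4$.

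*Proof.* Theorem 1 is proved in Sections III-B and III-C, Theorem 2 in Section III-D, and Theorem 3 in Section IV. ∎

We first discuss what these results mean.

**Scale.** The doubly exponential scale of [5] and the $n\log n$ scale of [1] are two regimes of one problem. Up to $m=\log n$, the quantity $\log L^*$ is proportional to the number of activation patterns. For $2\log n\le m\le n$, it is proportional to $n\log m$. In particular, $\sqrt n$ receptors already give half of the capacity $1/2$ that [9] obtains with $n$ dedicated counters.

**Role of Shot Noise.** If $\mathbf Z$ were a deterministic function of $\mathbf x$, we would have $L\le2^m$. If the receptor outputs are independent given $\mathbf x$, then $L\le(Cm)^{m/2}$, whatever the response functions are. This is the Bernoulli converse of [6]. Indeed, write the firing probabilities as $\sin^2\theta_r$. Then $\mathrm{TV}(Q_{\mathbf x},Q_{\mathbf x'})\le H(Q_{\mathbf x},Q_{\mathbf x'})\le\|\boldsymbol\theta-\boldsymbol\theta'\|$, so a DI code is a packing of $[0,\pi/2]^m$ at constant distance.

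For $\kappa<1$, independent noise thus gives capacity zero, whereas shared noise gives $\kappa/2$. The shared fluctuations supply the randomness that the encoder lacks.

**Graded Receptors.** The upper bound in (3) uses $m$ only through $I(\mathbf Y;\mathbf Z)\le m$. It therefore also holds for arrays with non-binary outputs whose Shannon capacity is at most $m$ bits.

### B. Achievability

Put $\eta=\min(\lambda_1,\lambda_2)/3$. We first construct a code that needs only a noisy unbiased estimate of the codeword. It combines the layered spheres of [7]–[9] with the digit construction of Behrend [16].

**Lemma 4.** There are constants $c_0\in(0,1]$ and $k_0$ with the following property. For $k\ge k_0$ and $0<\beta\le k$, there are a set $\mathcal A\subset[0,1]^k$ with $|\mathcal A|\ge(c_0\beta)^{k/2}$ and sets $\mathcal T_{\mathbf a}\subset\mathbb R^k$, $\mathbf a\in\mathcal A$. If a random vector $\hat{\mathbf a}$ satisfies

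$$\mathbb E\hat{\mathbf a}=\mathbf a'\in\mathcal A,\qquad \mathrm{var}\langle\mathbf w,\hat{\mathbf a}\rangle\le\frac k\beta\|\mathbf w\|^2\quad\text{for all }\mathbf w,\tag{4}$$

then $\Pr(\hat{\mathbf a}\notin\mathcal T_{\mathbf a'})\le\eta$, and $\Pr(\hat{\mathbf a}\in\mathcal T_{\mathbf a})\le\eta$ for every $\mathbf a\ne\mathbf a'$ in $\mathcal A$.

*Proof.* Let $J$ be the largest integer with $2^{18}4^J\le\eta\beta$. If $J\le0$, a single point suffices, provided $c_0\le2^{-20}\eta$. Assume $J\ge1$.

*Codebook construction:* Define $G_0=0$, $g_l=G_{l-1}+2^{3l/4}$ and $G_l=G_{l-1}+g_l$. Then

$$G_l=2^l\sum_{i=1}^l2^{-i/4}\le6\cdot2^l.$$

Let $\epsilon_l=2^{-l/4}/2$. By the Gilbert–Varshamov bound, there are codes $\mathcal C_l\subset\{0,1\}^k$ with minimum Hamming distance at least $\epsilon_lk$ and size at least $2^{k(1-H_2(\epsilon_l))}$. The sum $C_0=\sum_{l\ge1}H_2(\epsilon_l)$ is finite.

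The Gram matrix of a tuple $(\mathbf d_1,\dots,\mathbf d_J)\in\mathcal C_1\times\dots\times\mathcal C_J$ takes at most $(k+1)^{J^2}$ values. Keep the tuples that have the most frequent one. For each of them, put

$$\mathbf a=\frac1{G_J}\sum_{i=1}^Jg_i\mathbf d_i\in[0,1]^k,\qquad \mathbf r_l(\mathbf a)=\frac1{G_J}\sum_{i=1}^lg_i\mathbf d_i .$$

The norm of $\mathbf r_l(\mathbf a)$ is the same for all retained tuples and is at most $\sqrt k\,G_l/G_J$.

Take two distinct retained tuples, and let $l$ be the largest index at which they differ. Then $\mathbf a-\mathbf a'=\mathbf r_l(\mathbf a)-\mathbf r_l(\mathbf a')$. At least $\epsilon_lk$ coordinates of this vector have modulus at least $(g_l-G_{l-1})/G_J=2^{3l/4}/G_J$. Since the two norms are equal,

$$\langle\mathbf r_l(\mathbf a),\mathbf a-\mathbf a'\rangle=\tfrac12\|\mathbf a-\mathbf a'\|^2\ge2\theta_l,\qquad \theta_l=\frac{k\,2^{5l/4}}{8G_J^2}.\tag{5}$$

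In particular, the points are distinct. We have $J\le\log k$ and $4^J>2^{-20}\eta\beta$. So, for large $k$ and $c_0=2^{-22-2C_0}\eta$, the set $\mathcal A$ of these points satisfies

$$|\mathcal A|\ge2^{k(J-C_0)}(k+1)^{-J^2}\ge(c_0\beta)^{k/2}.$$

*Decoding:* Let

$$\mathcal T_{\mathbf a}=\{\mathbf w:\ |\langle\mathbf r_l(\mathbf a),\mathbf w-\mathbf a\rangle|<\theta_l\text{ for all }l\in[\![J]\!]\}.$$

*Error Analysis:* A type I error means that $|\langle\mathbf r_l(\mathbf a),\hat{\mathbf a}-\mathbb E\hat{\mathbf a}\rangle|\ge\theta_l$ for some $l$. By (5), a type II error implies the same event. By (4) and Chebyshev's inequality, its probability is at most

$$\sum_{l=1}^J\frac{k^2G_l^2}{\beta G_J^2\theta_l^2}\le\frac{64\cdot36^2\cdot4^J}{\beta}\sum_{l\ge1}2^{-l/2}\le\frac{2^{18}4^J}{\beta}\le\eta.\qquad∎$$

*Encoding and reception:* Let $n_0=2\lceil\log n\rceil^2$, $k_0\le k\le n-n_0$ and $1\le b\le k$. As $x$ runs over $[0,A]$, the probability $p(x)=e^{-\rho x-\lambda}$ of a zero count runs over an interval $[p_0,p_0+p_1]$ with $p_1>0$. Encode $\mathbf a\in[0,1]^k$ by the mixture $\mathbf u$ with $p(u_t)=p_0+p_1a_t$ for $t\le k$ and $u_t=0$ for $t>k$.

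Suppose for now that $\boldsymbol\tau=(\tau_1,\dots,\tau_b)$ is uniform on $[\![k]\!]^b$, independent of $\mathbf Y$, and known to the decoder. Let the array report $\min(Y_{\tau_r},2)$ for $r\in[\![b]\!]$, which takes $2b$ receptors. With unit vectors $\mathbf e_t$, put

$$\hat{\mathbf p}=\frac kb\sum_{r=1}^b\mathbf e_{\tau_r}\mathbb 1\{Y_{\tau_r}=0\}.$$

Its mean is $(p(u_t))_{t\le k}$. Conditioning on $\mathbf Y$ gives

$$\mathrm{var}\langle\mathbf w,\hat{\mathbf p}\rangle\le\frac kb\|\mathbf w\|^2+\|\mathbf w\|^2\le\frac{2k}b\|\mathbf w\|^2 .$$

Hence $\hat{\mathbf a}=(\hat{\mathbf p}-p_0\mathbf 1_k)/p_1$ satisfies (4) with $\beta=p_1^2b/2$. Lemma 4 gives $L=\lceil(c_1b)^{k/2}\rceil$ codewords with both errors at most $\eta$, where $c_1=c_0p_1^2/2$.

The next lemma draws $\boldsymbol\tau$ from the shot noise and reports it with few receptors.

**Lemma 5.** Let $n$ be large, $k\le n-n_0$ and $L\le n^n$. Suppose that $L$ codewords have tests, based on $\boldsymbol\tau$ and the reports above, with both errors at most $\eta$. Then they form a DI code for a deterministic array that saturates at level 2 and has $2b+\sigma$ receptors, where

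$$\sigma=\lceil\log(\eta^{-2}\log(2L))\rceil\le\tfrac32\log n .$$

*Proof.* See Appendix A. ∎

*Rate analysis:* For Theorem 1(a), take $k=n-n_0$ and $b=\lfloor m/8\rfloor$. Then $2b+\sigma\le m/4+3m/4=m$, and surplus receptors remain silent. Since $n_0\log m=o(n)$, we obtain $\log L\ge\frac n2\log m-Cn$.

For Theorem 1(b), take the constant $b=\lceil4/c_1\rceil$ and keep $2^k$ codewords. Then $2b+\sigma\le\log k+C_1$ for some $C_1\ge1$. Choose $k=\lfloor2^{m-C_1}\rfloor$. For $m_0\le m\le\log n$ this satisfies $\max(k_0,b)\le k\le n-n_0$, and $\log L=k\ge c\,2^m$.

### C. Converse Proof

Put $\delta=(1-\lambda_1-\lambda_2)/2$.

We first truncate the counts. If $h>h_n$, feed the array with $\min(Y_t,h_n)$ in place of $Y_t$. This changes every $Q_{\mathbf x}$ by at most $n\Lambda^{h_n}/h_n!$ in total variation, which tends to zero because $h_n=\lceil\log n\rceil$. In all converse arguments we may therefore assume that $h=h_n$ and that the errors $\lambda_1',\lambda_2'$ satisfy $\lambda_1'+\lambda_2'\le1-\delta$. Write $\bar Y_t=\min(Y_t,h)$. The codewords then satisfy

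$$\mathrm{TV}(Q_{\mathbf u_i},Q_{\mathbf u_j})\ge\delta\qquad(i\ne j).\tag{6}$$

By (6), the open $\ell_1$-balls of radius $\delta$ around the points $Q_{\mathbf u_i}\in\mathbb R^{2^m}$ are disjoint. They lie in a ball of radius $1+\delta$, so $L\le(1+1/\delta)^{2^m}$. This proves the upper bound in Theorem 1(b).

For part (a) we use a strong data processing inequality.

**Lemma 6.** Let $(\bar Y_t,U_t)$ be finitely many independent pairs, with each $\bar Y_t$ taking finitely many values. Suppose that

$$H^2(P_{U_t|\bar Y_t=y},P_{U_t|\bar Y_t=y'})\le\zeta\qquad\text{for all }t,y,y'.$$

If $\mathbf U-\bar{\mathbf Y}-\mathbf Z$ is a Markov chain and $\mathbf Z\in\{0,1\}^m$, then $\mathrm{TV}(P_{\mathbf U\mathbf Z},P_{\mathbf U}\times P_{\mathbf Z})\le\sqrt{\zeta m}$.

*Proof.* See Appendix B. ∎

The main step turns an identification code into a transmission code.

**Lemma 7.** Let $T=C_2h^2m$ with a sufficiently large constant $C_2$. Consider the DTPC with independent outputs $U_t\sim\mathrm{Pois}(Tv_t)$. For every DI code there are pairwise disjoint sets $\mathcal E_i\subset\mathbb N_0^n$ with $\Pr(\mathbf U\in\mathcal E_i\,|\,\mathbf u_i)\ge\frac12$.

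*Proof.* Fix an input $\mathbf x$. Realize $U_t=Y_t+Y_t'$, where the $Y_t'\sim\mathrm{Pois}(\mu_t)$, $\mu_t=(T-1)v_t$, are independent of each other and of $(\mathbf Y,\mathbf Z)$. Given $\mathbf U=\mathbf s$, the $Y_t$ are independent and binomial with parameters $s_t$ and $1/T$. Hence the conditional law $\tilde Q_{\mathbf s}$ of $\mathbf Z$ given $\mathbf U=\mathbf s$ *does not depend on $\mathbf x$*.

We verify the hypothesis of Lemma 6. Let $\pi_y$ be the law of $y+Y_t'$. Since $\pi_1(s)/\pi_0(s)=s/\mu_t$,

$$H^2(\pi_1,\pi_0)\le\chi^2(\pi_1\|\pi_0)=1/\mu_t .$$

Translation invariance and the triangle inequality give $H^2(\pi_y,\pi_0)\le y^2/\mu_t$. By convexity,

$$H^2(P_{U_t|\bar Y_t=y},\pi_0)\le\mathbb E[Y_t^2\,|\,\bar Y_t=y]/\mu_t .$$

For $y<h$ the expectation is at most $h^2$. For $y=h$, use $\Pr(Y_t=h+i\,|\,Y_t\ge h)\le\Lambda^i/i!$ to bound it by $\sum_{i\ge0}(h+i)^2\Lambda^i/i!\le Ch^2$. Lemma 6 thus applies with $\zeta=Ch^2/(T-1)$. For large $C_2$ it yields

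$$\mathbb E\big[\mathrm{TV}(\tilde Q_{\mathbf U},Q_{\mathbf x})\,\big|\,\mathbf x\big]=\mathrm{TV}(P_{\mathbf U\mathbf Z},P_{\mathbf U}\times P_{\mathbf Z})\le\sqrt{\frac{Ch^2m}{T-1}}\le\frac\delta6 .$$

Define $\mathcal E_i=\{\mathbf s:\mathrm{TV}(\tilde Q_{\mathbf s},Q_{\mathbf u_i})\le\delta/3\}$. These sets are disjoint by (6), and Markov's inequality gives the claimed probability. ∎

It remains to count. Lemma 7 bounds $L$ by a Shtarkov sum [19]:

$$\frac L2\le\sum_{\mathbf s}\max_i\Pr(\mathbf U=\mathbf s\,|\,\mathbf u_i)\le\Big(\sum_{s\ge0}\ \max_{0\le\mu\le T\Lambda}\frac{e^{-\mu}\mu^s}{s!}\Big)^n.$$

The term $s=0$ equals 1. For $1\le s\le T\Lambda$, the term is at most $e^{-s}s^s/s!\le s^{-1/2}$. For $s>T\Lambda$, the maximum is attained at $\mu=T\Lambda$, so these terms sum to at most 1. Consequently,

$$\log L\le1+n\log\big(2+2\sqrt{T\Lambda}\big)\le\frac n2\log m+n\log h_n+Cn .$$

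This completes the proof of Theorem 1. ∎

### D. Threshold Arrays

We prove Theorem 2 by random group testing with the elimination decoder [12], [18].

Let $b=c_2m/\log k$, where $c_2$ is a small constant. If $b<1$, the claim is trivial for $c\le c_2$, so assume $b\ge1$. Take the capture probability $q=b/k$, and let the receptors ignore all types $t>k$. The set $\mathcal S\subset[\![k]\!]$ of captured types contains each $t$ independently with probability $1-e^{-qv_t}$.

Call a set $\mathcal S$ *resolved* if, for every $t\in[\![k]\!]$, some receptor is sensitive to $t$ and to no type in $\mathcal S\setminus\{t\}$. Subsets of resolved sets are resolved. A resolved $\mathcal S$ can be read from $\mathbf Z$: it consists of the types all of whose receptors fire.

Let $w=\lceil2\Lambda b/\eta\rceil$. Make each receptor sensitive to each type independently with probability $1/(w+1)$. For small $c_2$, a fixed set of size at most $w$ is unresolved with probability at most

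$$k\exp\Big(-\frac m{e(w+1)}\Big)\le\frac1k .$$

Let $\mathcal S^*$ be the captured set when all $v_t$ equal $\Lambda$. Since $\mathbb E|\mathcal S^*|\le\Lambda b$, we have $\Pr(|\mathcal S^*|>w)\le\eta/2$. So, for large $k$, there is a fixed affinity matrix for which $\mathcal S^*$ is unresolved with probability at most $\eta$. For every input we can couple $\mathcal S\subset\mathcal S^*$. The same matrix therefore recovers $\mathcal S$ with probability at least $1-\eta$ for every input.

The indicator vector of $\mathcal S$ has independent entries with variance at most $q\Lambda$. As $x_t$ runs over $[0,A]$, the mean of entry $t$ runs over an interval of length at least $q\rho Ae^{-\Lambda}$. Rescale this interval to $[0,1]$ and encode as in Section III-B. The rescaled indicator vector satisfies (4) with $\beta=cqk=cb$. Lemma 4 gives at least $(cm/\log k)^{k/2}$ codewords with errors at most $2\eta$. ∎

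## IV. Random Codebooks

Natural odors are not chosen by a code designer, and the simulations in [1] also draw their codewords at random. We now prove Theorem 3, which gives the cost of this lack of design.

### A. Achievability

Take $k=n-n_0$ and $b=\lfloor m/8\rfloor$, and use the reports of Section III-B. Define

$$\varphi(y;v)=e^{-v}+(v-1)\mathbb 1\{y=0\}-\mathbb 1\{y=1\}.$$

If $Y\sim\mathrm{Pois}(v')$ and $v,v'\le\Lambda$, Taylor's theorem gives

$$\mathbb E\varphi(Y;v)=e^{-v}-e^{-v'}+e^{-v'}(v-v')\ge\tfrac12e^{-\Lambda}(v-v')^2,$$

and the mean is zero if $v'=v$.

To test message $j$, compute

$$\Psi_j=\frac1b\sum_{r=1}^b\varphi(Y_{\tau_r};\rho u_{j,\tau_r}+\lambda).$$

As $\varphi$ is bounded, conditioning on $\mathbf Y$ shows that $\mathrm{var}\,\Psi_j\le C/b$. Accept if $\Psi_j\le C_3/\sqrt b$. For suitable constants $C_3,C_4$, Chebyshev's inequality bounds the type I error by $\eta$. It also bounds the type II error by $\eta$ whenever

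$$\sum_{t\le k}(u_{i,t}-u_{j,t})^2\ge C_4k/\sqrt b .\tag{7}$$

A ball of radius $r\sqrt k$ in $\mathbb R^k$ has volume at most $(Cr)^k$. Hence a given pair violates (7) with probability at most $(Cb^{-1/4})^k$. Delete every codeword that belongs to a violating pair. Under the hypothesis of part (a), the expected deleted fraction is at most $L(Cb^{-1/4})^k\le2^{-n}$. Markov's inequality and Lemma 5 complete the proof of (a).

### B. Converse Proof

Truncate as in Section III-C, so that $h=h_n$. The proof needs only $2^m\le(2h+2)^n$, which includes all $m\le n$. We show that a typical codeword cannot be told apart from a weighted average of its neighbors.

**Lemma 8.** Let $\mathbf X,\mathbf X'$ be independent and uniform on $[0,A]^n$. For every integer $T$ above a constant, there is a symmetric kernel $K\ge0$ with

$$\mathbb EK(\mathbf x,\mathbf X')=1,\qquad \mathbb EK(\mathbf X,\mathbf X')^2\le(Ch\sqrt T)^n,$$

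and with the following property. For every array $V$ with $m$ receptors that saturates at level $h$, the laws $Q'_{\mathbf x}=\mathbb E[K(\mathbf x,\mathbf X')Q_{\mathbf X'}]$ satisfy

$$\mathbb E\,\Phi_V(\mathbf X)\le\frac{C\sqrt m}T,\qquad\text{where }\Phi_V(\mathbf x)=\mathrm{TV}(Q_{\mathbf x},Q'_{\mathbf x}).$$

*Proof.* See Appendix C. ∎

Put $\varepsilon=\delta/16$. Choose $T=\lceil C_5\sqrt m\rceil$ so that $\mathbb E\Phi_V(\mathbf X)\le\varepsilon$ for every $V$. By hypothesis, $L\ge(C_6h^2m^{1/4})^n$, where $C_6$ may be taken as large as needed.

*Uniformity over arrays:* An array is a stochastic matrix with $(h+1)^n$ rows and $2^m$ columns. There is a set of at most $(1+1/\varepsilon)^{2^m(h+1)^n}$ arrays that approximates every array, row by row, within total variation $\varepsilon$. The logarithm of this number is at most $C(5h^2)^n=o(L)$. Passing to the approximation changes $\Phi_V$ by at most $2\varepsilon$.

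For a fixed $V$, Hoeffding's inequality shows that $\frac1L\sum_j\Phi_V(\mathbf u_j)$ exceeds $2\varepsilon$ with probability at most $e^{-2\varepsilon^2L}$. By the union bound, with probability tending to one,

$$\frac1L\sum_j\Phi_V(\mathbf u_j)\le4\varepsilon=\frac\delta4\qquad\text{for every }V.\tag{8}$$

*Approximation by codewords:* This step is a soft covering argument [20]. Let $\bar W_{\mathbf x}$ be the law of $\bar{\mathbf Y}$ under the input $\mathbf x$. Define

$$\nu_j=\frac1{L-1}\sum_{i\ne j}K(\mathbf u_j,\mathbf u_i)\bar W_{\mathbf u_i},\qquad e_j=\big\|\nu_j-\mathbb E[\nu_j|\mathbf u_j]\big\|_1 .$$

Given $\mathbf u_j$, the summands are independent. The Cauchy–Schwarz inequality over the $(h+1)^n$ outputs gives

$$\mathbb Ee_j^2\le\frac{(h+1)^n\,\mathbb EK(\mathbf X,\mathbf X')^2}{L-1}\le\frac{(Ch^2m^{1/4})^n}{L-1}\to0 .$$

Thus $\bar e=\frac1L\sum_je_j$ tends to zero in probability. The total mass $w_j$ of $\nu_j$ satisfies $|w_j-1|\le e_j$. Every array maps $\mathbb E[\nu_j|\mathbf u_j]$ to $Q'_{\mathbf u_j}$.

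*Contradiction:* Suppose that the codewords indexed by a set $\mathcal G$, with $|\mathcal G|\ge(1-\gamma)L$, form a DI code for some $V$. For $j\in\mathcal G$, let $d_j=\frac1{L-1}\sum_{i\notin\mathcal G}K(\mathbf u_j,\mathbf u_i)$. Then

$$1-\lambda_1'\le Q_{\mathbf u_j}(\mathcal D_j)\le\Phi_V(\mathbf u_j)+e_j+\lambda_2'w_j+d_j ,$$

and so $\delta\le\Phi_V(\mathbf u_j)+2e_j+d_j$. By the symmetry of $K$,

$$\sum_{j\in\mathcal G}d_j\le\sum_{i\notin\mathcal G}w_i\le(\gamma+\bar e)L .$$

Summing over $j\in\mathcal G$ and using (8) gives

$$(1-\gamma)\delta\le\frac\delta4+\gamma+3\bar e .$$

Since $\gamma\le\delta/4\le1/8$, this forces $\bar e\ge\delta/8$, an event whose probability tends to zero. This proves (b).

Finally, consider a decoder that sees all of $\mathbf Y$. After truncation it is an array with $h=\lceil\log n\rceil$ and $m=n\lceil\log(h+1)\rceil$, which satisfies $2^m\le(2h+2)^n$. The argument above excludes every rate above $1/4$. Part (a) with $m=n$ gives every rate below $1/4$. ∎

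## V. Summary and Future Directions

We determined the DI capacity of a Poisson receiver with $n^\kappa$ receptors for $n$ molecule types. It is $\kappa/2$ for designed mixtures and $\kappa/4$ for uniformly random ones. For $\kappa<1$, both values rely on the receptors sharing the same shot noise. With at most $\log n$ receptors, the same effect gives a codebook size that is doubly exponential in their number.

The following questions remain open.

- Without saturation, the bounds in (3) differ by $\mathcal O(n\log\log n)$. They do not determine the leading constant when $m$ is a power of $\log n$. We also do not describe the transition range $\log n<m<2\log n$.
- Our array for random codebooks distinguishes the counts zero, one, and at least two. The best rate of threshold arrays for such codebooks is not determined here.
- The converses allow noisy receptors, but the constructions assume reliable ones. It would be useful to know the exact loss caused by spontaneous firing.

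## Appendix A: Proof of Lemma 5

We reduce the number of seeds by Newman's argument [17]. Draw $2^\sigma$ independent copies of $\boldsymbol\tau$. There are $L^2$ error probabilities, each with mean at most $\eta$ over $\boldsymbol\tau$. By Hoeffding's inequality, the probability that one of them has average above $2\eta$ over the copies is at most $L^2\exp(-2\eta^22^\sigma)<1$. Fix a list of copies for which all averages are at most $2\eta$. The bound $\sigma\le\frac32\log n$ follows from $L\le n^n$ for large $n$.

Choose $\sigma$ disjoint blocks of $\lceil\log n\rceil$ types among the last $n_0$ types. For each block, one receptor reports the parity of the number of types with zero count. For every input, $\Pr(Y_t=0)\in[e^{-\Lambda},e^{-\lambda}]$. Each parity therefore has bias at most $\vartheta^{\log n}$, where

$$\vartheta=\max\{|1-2e^{-\Lambda}|,|1-2e^{-\lambda}|\}<1 .$$

The parities are independent of each other and of $Y_1,\dots,Y_k$. Their joint law is within total variation $\sigma\vartheta^{\log n}=o(1)$ of uniform.

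Use the parities to select $\boldsymbol\tau$ from the list, and let $2b$ further receptors give the corresponding reports. Every receptor is then a deterministic function of the values $\min(Y_t,2)$. Both errors are at most $2\eta+o(1)\le3\eta\le\min(\lambda_1,\lambda_2)$. ∎

## Appendix B: Proof of Lemma 6

We use the following result [21, Eq. (2)]. If a channel $P_{U|Y}$ with countable input alphabet satisfies $H^2(P_{U|Y=y},P_{U|Y=y'})\le\zeta$ for all $y,y'$, then $I(S;U)\le\zeta I(S;Y)$ for every Markov chain $S-Y-U$.

The rest is the standard tensorization argument. By independence of the pairs,

$$I(\mathbf Z;\mathbf U)=\sum_tI(\mathbf Z,U^{t-1};U_t)\le\sum_tI(\mathbf Z,\bar Y^{t-1};U_t)\le\zeta\sum_tI(\mathbf Z,\bar Y^{t-1};\bar Y_t)=\zeta I(\mathbf Z;\bar{\mathbf Y})\le\zeta m .$$

The first inequality uses the chain $U^{t-1}-(\mathbf Z,\bar Y^{t-1})-U_t$. The second uses the chain $(\mathbf Z,\bar Y^{t-1})-\bar Y_t-U_t$. Pinsker's inequality completes the proof. ∎

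## Appendix C: Proof of Lemma 8

*The kernel.* Divide $[0,A]$ into $h$ equal cells, and let $\xi\in[0,1]$ be the normalized position within a cell. With $B_s(\xi)=\binom Ts\xi^s(1-\xi)^{T-s}$, consider the Bernstein–Durrmeyer kernel [22]

$$K_0(\xi,\xi')=(T+1)\sum_{s=0}^TB_s(\xi)B_s(\xi').$$

It is symmetric and integrates to one in each variable. Put $K_1(x,x')=hK_0(\xi,\xi')$ if $x$ and $x'$ lie in the same cell, and $K_1(x,x')=0$ otherwise. Define $K(\mathbf x,\mathbf x')=\prod_tK_1(x_t,x_t')$. Then $\mathbb EK(\mathbf x,\mathbf X')=1$.

By Stirling's formula, $\max B_s\le\sqrt{T/(s(T-s))}$ for $0<s<T$. Therefore

$$\iint K_0^2\le\int\max_{\xi'}K_0(\xi,\xi')\,d\xi\le\sum_s\max B_s\le C\sqrt T,$$

which gives $\mathbb EK^2\le(Ch\sqrt T)^n$.

A sample $\xi'$ from $K_0(\xi,\cdot)$ is obtained by drawing $s\sim\mathrm{Bin}(T,\xi)$ and then $\xi'\sim\mathrm{Beta}(s+1,T-s+1)$. The moments of these laws give $|\mathbb E\xi'-\xi|\le1/T$ and $\mathbb E(\xi'-\xi)^2\le1/T$. By Taylor's theorem,

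$$|\mathbb Ef(\xi')-f(\xi)|\le\frac{\|f'\|_\infty+\|f''\|_\infty}T .\tag{9}$$

*The perturbed channel.* Fix a cell. Let $f_y(\xi)=\Pr(\bar Y=y\,|\,x)$ for $0\le y\le h$, and let $\pi(y)=\int f_y\,d\xi$.

The first and second derivatives of $f_y$ with respect to $v$ are at most $Chf_y$ and $Ch^2f_y$ in modulus. For $y<h$, this follows from $f_y=e^{-v}v^y/y!$ and $v\ge\lambda$. For $y=h$, it follows from $\partial_vf_h=f_{h-1}\le(h/\lambda)f_h$.

Since $dv/d\xi=\rho A/h$, the derivatives with respect to $\xi$ satisfy $|f_y'|,|f_y''|\le Cf_y$. Hence

$$\alpha\pi(y)\le f_y(\xi)\le C\pi(y)$$

for a constant $\alpha\in(0,\frac12]$. By (9), the function $\Delta_y(\xi)=\int K_0(\xi,\xi')f_y(\xi')\,d\xi'-f_y(\xi)$ satisfies

$$|\Delta_y(\xi)|\le\frac{C\pi(y)}T,\qquad\int\Delta_y\,d\xi=0,\qquad\sum_y\Delta_y(\xi)=0 .\tag{10}$$

*Comparison of two experiments.* In both experiments $\mathbf X$ is uniform, the pairs $(X_t,\bar Y_t)$ are independent, and $\mathbf Z\sim V(\cdot|\bar{\mathbf Y})$. Given the cell, the joint density of $(\xi,y)$ is $f_y(\xi)$ in the first experiment and $f_y(\xi)+\Delta_y(\xi)$ in the second. The total variation between the two laws of $(\mathbf X,\mathbf Z)$ is exactly $\mathbb E\Phi_V(\mathbf X)$.

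We reduce to the independent case by revealing a common component, an idea adapted from [15]. Write

$$f_y=\alpha\,\pi(y)+\big(f_y-\alpha\pi(y)\big),\qquad f_y+\Delta_y=\alpha\Big(\pi(y)+\frac{\Delta_y}\alpha\Big)+\big(f_y-\alpha\pi(y)\big).$$

For $T$ above a constant, (10) shows that these are mixtures with weights $\alpha$ and $1-\alpha$ and with the same second component. Let $\omega$ record all cells, the component used in each coordinate, and all pairs drawn from the second component. Then $\omega$ has the same law in both experiments.

Condition on $\omega$ and consider the remaining coordinates. In the first experiment, $\xi_t$ and $\bar Y_t$ are independent. In the second they have the same marginals as in the first, and the density of $\xi_t$ given $\bar Y_t=y$ is $1+\Delta_y/(\alpha\pi(y))$. By (10), any two of these densities have squared Hellinger distance at most $C/T^2$.

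The conditional law of $(\mathbf X,\mathbf Z)$ in the first experiment is thus the product of its marginals in the second. Lemma 6, applied with $U_t=\xi_t$, bounds the conditional total variation by $C\sqrt m/T$. Averaging over $\omega$ proves the lemma. ∎

## References

[1] M. J. Salariseddigh, U. Pereg, H. Boche, C. Deppe, V. Jamali, and R. Schober, "Deterministic identification for molecular communications over the Poisson channel," arXiv:2203.02784, 2022.

[2] V. Jamali, H. M. Loos, A. Buettner, R. Schober, and H. V. Poor, "Olfaction-inspired MCs: Molecule mixture shift keying and cross-reactive receptor arrays," arXiv:2203.04225, 2022.

[3] B. Malnic, J. Hirono, T. Sato, and L. B. Buck, "Combinatorial receptor codes for odors," *Cell*, vol. 96, 1999.

[4] M. J. Salariseddigh, H. Koeppl, H. Boche, and V. Jamali, "Identification over affine Poisson channels: Application to molecular mixture communication systems," arXiv:2410.11569, 2024.

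[5] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[6] P. Colomer, C. Deppe, H. Boche, and A. Winter, "Deterministic identification over channels with finite output: A dimensional perspective on superlinear rates," arXiv:2402.09117, 2024.

[7] H. Boche, C. Deppe, S. Mahmoodi, and G. Omidi, "Galaxy codes: Advancing achievability for deterministic identification via Gaussian channels," preprint, 2025.

[8] P. Colomer, C. Deppe, H. Boche, and A. Winter, "Optimal codes for deterministic identification over Gaussian channels: Closing the capacity gap," arXiv:2604.11782, 2026.

[9] P. Colomer, C. Deppe, H. Boche, and A. Winter, "Deterministic identification for Bernoulli channels and related channels with continuous input," arXiv:2605.05168, 2026.

[10] J. E. W. Huffmann and H. Boche, "Deterministic identification over additive Gaussian channels," arXiv:2608.27243, 2026.

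[11] D. Zwicker, A. Murugan, and M. P. Brenner, "Receptor arrays optimized for natural odor statistics," arXiv:1602.02974, 2016.

[12] V. Singh, M. Tchernookov, and V. Balasubramanian, "What the odor is not: Estimation by elimination," arXiv:1903.02580, 2019.

[13] Y. Zhang, J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Information-theoretic lower bounds for distributed statistical estimation with communication constraints," in *Proc. NIPS*, 2013.

[14] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, vol. 21, 2020.

[15] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. STOC*, 2019.

[16] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Natl. Acad. Sci. USA*, vol. 32, 1946.

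[17] I. Newman, "Private vs. common random bits in communication complexity," *Inf. Process. Lett.*, vol. 39, 1991.

[18] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, vol. 10, 1964.

[19] Y. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, vol. 23, 1987.

[20] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[21] O. Ordentlich and Y. Polyanskiy, "Strong data processing constant is achieved by binary inputs," arXiv:2010.01987, 2020.

[22] M. M. Derriennic, "Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés," *J. Approx. Theory*, vol. 31, 1981.
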